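# On the Privacy of the Snapping Mechanism: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mironov's snapping mechanism is a floating-point version of the Laplacian mechanism with noise scale $\lambda$ and clamping bound $B$. We give a short, self-contained proof that it is $(1/\lambda+2^{-49}B/\lambda)$-differentially private for queries of sensitivity 1 whenever $\lambda<B<2^{46}\lambda$.

The constant and the range of parameters are those of the original theorem. So is the model of arithmetic: 53-bit significands, exactly rounded operations and logarithm, and no underflow or overflow. Our proof treats the rounding of the final addition as post-processing and follows a threshold exactly through the remaining operations.

## 1 Introduction

Mironov [Mir12] showed that the usual floating-point implementation of the Laplacian mechanism leaks its input through the low-order bits of its output. His remedy, the snapping mechanism, clamps the input, adds noise, rounds to a coarse grid, and clamps again. His main theorem bounds what floating-point arithmetic adds to the privacy parameter by $2^{-49}B/\lambda$, for sensitivity 1 and $\lambda<B<2^{46}\lambda$.

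The original proof carries relative errors through a logarithm, a product and a sum. It traps each end of an interval of random inputs between two auxiliary numbers, and then converts these bounds into bounds on the interval's length. The inequalities depend on the signs of the noise and of the sum. One configuration is written out. Negative thresholds, the other sign of the noise, the extreme outputs and the output nearest the true answer are left to the reader.

We prove the same theorem, in the same model of exact rounding without underflow or overflow, from three observations.

1. Rounding the sum is post-processing. It moves the set of sums that yield a given output, but moves it equally for all databases.
2. What remains is the magnitude of the noise, where signs play no role. Pulling a threshold back through a rounding replaces it by the midpoint of two consecutive doubles.
3. The distance between two such midpoints is pinned down by divisibility.

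One application of the mean value theorem and a small table then give the constant. All outputs are covered, and the only fact about privacy that we use is the bound on the ratio of two Laplacian densities.

Sections 2 and 3 fix definitions and the model of arithmetic. Section 4 contains the mechanism and the proof, and Section 5 discusses earlier work.

## 2 Differential Privacy

A mechanism $M$ with finitely many outputs is *$\epsilon$-differentially private* [DMNS06] if $\Pr[M(D)=o]\le e^{\epsilon}\Pr[M(D')=o]$ for every output $o$ and all adjacent databases $D,D'$. A query $f$ has *sensitivity* 1 if $|f(D)-f(D')|\le1$ for all such pairs.

The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|z|/\lambda}/(2\lambda)$. By the triangle inequality, every interval $I$ satisfies

$$\Pr[x+\mathrm{Lap}(\lambda)\in I]\le e^{|x-x'|/\lambda}\,\Pr[x'+\mathrm{Lap}(\lambda)\in I].\tag{1}$$

## 3 Floating-Point Numbers and Notation

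A *double* is a binary floating-point number with a 53-bit significand, and $\eta\triangleq2^{-53}$. We write $\mathrm{fl}$ for rounding to the nearest double, with ties to even. The operations $\oplus$, $\otimes$ and $\mathrm{LN}$ are the exact sum, product and natural logarithm followed by $\mathrm{fl}$. The variable $U^*$ is a uniform real from $(0,1)$ rounded down to a double, so the probability of each value is its unit in the last place.

The exponent range is unbounded. This convention is implicit in [Mir12], which draws the exponent of $U^*$ from a geometric distribution and assigns relative error $\eta$ to every operation. The theorem needs it. If $U^*$ were always at least $2^{-1074}$, then for $\lambda=1$ and $B=1000$ the output 745 would be possible when $f(D)=1$ and impossible when $f(D')=0$.

A *gap* is the interval $[p,p+\gamma]$ between consecutive positive doubles. Its length $\gamma$ is a power of 2 that is nondecreasing in $p$, and $p$ is a multiple of $\gamma$. A *ray* is a set $A=[t,\infty)$ or $A=(t,\infty)$ with $t>0$. It *cuts* the unique gap with $p\notin A$ and $p+\gamma\in A$. We denote the midpoint of that gap by $\hat t$. Then $\mathrm{fl}^{-1}(A)$ is a ray with endpoint $\hat t$, and

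$$|\hat t-t|\le\gamma/2\le\eta t,\qquad \gamma/2\le\eta n\ \text{ if $n$ is a power of 2 with } t<2n.\tag{2}$$

## 4 Snapping Mechanism

Let $\lambda$ and $B$ be positive doubles, and let $f$ take values in the doubles. Let $\Lambda$ be the power of 2 with $\lambda\le\Lambda<2\lambda$. The operator $\lfloor\cdot\rceil_\Lambda$ rounds to the nearest multiple of $\Lambda$, with ties going up, and $\mathrm{clamp}_B$ returns the nearest point of $[-B,B]$. With $S$ a uniform sign independent of $U^*$, the mechanism is

$$\tilde f(D)\triangleq\mathrm{clamp}_B\big(\lfloor\mathrm{clamp}_B(f(D))\oplus S\otimes\lambda\otimes\mathrm{LN}(U^*)\rceil_\Lambda\big).$$

**Theorem 1** (Mironov [Mir12]). *In the arithmetic of Section 3, if $f$ has sensitivity 1 and $\lambda<B<2^{46}\lambda$, then $\tilde f$ is $(1/\lambda+2^{-49}B/\lambda)$-differentially private.*

*Proof.* We first identify each output with an interval that does not depend on the database. After two short lemmas, we compare the probabilities of that interval under the computed noise and under true Laplacian noise.

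Put $x=\mathrm{clamp}_B(f(D))$ and $W=S\otimes\lambda\otimes\mathrm{LN}(U^*)$. Fix an output and let $P(x)$ be its probability. Clamping does not increase sensitivity, and $2^{-49}=16\eta$. It therefore suffices to show that

$$P(x)\le\exp\big(|x-x'|/\lambda+16\eta B/\lambda\big)\,P(x')\qquad\text{for }x,x'\in[-B,B].$$

Dividing $x,x',B,\lambda$ by $\Lambda$ preserves this statement, so assume $\Lambda=1$. Write $w=1/\lambda\in[1,2)$ and $b=B/\lambda\in(1,2^{46})$.

The outputs are $\pm B$ and the integers $k$ with $|k|<B$. The output changes when $\mathrm{fl}(x+W)$ reaches one of the numbers $a=k\pm\frac12$. Each such $a$ has $|a|<2^{46}$, so it is a double with an even significand. Hence $\mathrm{fl}(z)\ge a$ if and only if $z\ge a-h_a$, where $h_a\le\min(2\eta B,2^{-8})$ is half the distance from $a$ to the preceding double.

Thus $P(x)=\Pr[x+W\in I]$, where the addition is *exact* and the interval $I$ is independent of $x$. For the outputs $\pm B$, it is a half-line. For the output $k$,

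$$I=\big[k-\tfrac12-h_{k-1/2},\ k+\tfrac12-h_{k+1/2}\big),\quad\text{of length }\ \ell\ge1-2^{-8}.$$

Let $Q(x)=\Pr[x+\mathrm{Lap}(\lambda)\in I]$. By (1), we only need a constant $c$, independent of $x$, such that

$$\Big|\ln\frac{P(x)}{Q(x)}-c\Big|\le8\eta b\qquad\text{for all }x\in[-B,B].\tag{3}$$

Since $W$ is symmetric and never zero, $P$ is determined by the tails of $|W|$.

**Lemma 1.** *Let $T=\Pr[|W|\in A]$, where $A$ is a ray with endpoint $t$. Then*

*(a) $|\ln T+w\hat t-\eta|\le\eta(1+n)$ for every power of two $n$ with $w\hat t<2n$;*

*(b) $|T-e^{-wt}|\le1.74\,\eta$.*

*Proof.* We have $|W|=\mathrm{fl}(\lambda\cdot\mathrm{fl}(-\ln U^*))$. So $|W|\in A$ if and only if $-\ln U^*$ lies in a ray whose endpoint $\tau$ is the midpoint of a gap containing $w\hat t$. By the definition of $U^*$,

$$e^{-\tau}\le T\le e^{-\tau}+\min(\eta,\,2\eta e^{-\tau}).$$

This gives $|\ln T+\tau-\eta|\le\eta$, and (a) follows from (2). Also by (2), $|\tau-wt|\le\delta wt$ with $\delta=2.01\eta$. Therefore $|e^{-\tau}-e^{-wt}|\le\delta wt\,e^{-(1-\delta)wt}\le\delta/(e(1-\delta))<0.74\eta$, which gives (b). [Lemma 1] □

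**Lemma 2.** *Let the rays $A$ and $A+\ell$ have endpoints $t_1<t_2$ and cut gaps of lengths $\gamma\le\gamma'$. Let $g\ge\gamma'$ be a power of 2, and put $\ell^*=(\lfloor\ell/g\rfloor+\frac12)g$. Then*

$$|\hat t_2-\hat t_1-\ell^*|\le g-\gamma/2.$$

*Proof.* Let the gaps begin at $p$ and $p'$, and let $j=\lfloor\ell/g\rfloor$. Then $p'+\gamma'-p>\ell\ge jg$ and $p'-p-\gamma<\ell<(j+1)g$. As $p,p',\gamma',g$ are multiples of $\gamma$, we get $jg+\gamma-\gamma'\le p'-p\le(j+1)g$. Hence $\hat t_2-\hat t_1=p'-p+(\gamma'-\gamma)/2$ is within $g/2+(\gamma'-\gamma)/2$ of $\ell^*$. [Lemma 2] □

**Inputs inside $I$.** Suppose $x$ is in the closure of $I$. Then $1-P(x)$ is half the sum of at most two tails of $|W|$, and a tail starting at 0 has no error. Lemma 1(b) gives $|P(x)-Q(x)|\le1.74\eta$. Since $Q(x)\ge\frac12(1-e^{-0.996})>0.315$,

$$|\ln(P(x)/Q(x))|\le5.6\,\eta.\tag{4}$$

**Half-lines.** Take $c=\eta$. If $x$ is in the closure of $I$, then (4) implies (3). Otherwise $x$ is at distance $t>0$ from $I$, with $P(x)=T/2$ and $Q(x)=e^{-wt}/2$. Apply (2) and Lemma 1(a) with $n\le w\hat t$. Since $wt<2b+1+2\eta b$, the left side of (3) is at most $\eta(1+w\hat t+wt)<8\eta b$.

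**Bounded intervals.** Put $\beta=(1+3\eta)b$, and define powers of two $n$ and $N$ by

$$n\le2\beta-w/2<2n,\qquad N\le2\beta+w/2<2N.\tag{5}$$

Then $1\le n\le2^{46}$, $N\ge2$, and $N$ is either $n$ or $2n$. Take $g=2\eta N$ and the corresponding $\ell^*$ of Lemma 2. With $\psi(v)=\ln(1-e^{-v})$, set

$$c=\eta+\psi(w\ell^*)-\psi(w\ell).$$

Let $x$ lie outside the closure of $I$, on either side, at distances $t_1$ and $t_2=t_1+\ell$ from its ends. We have $t_1<2B-\frac12+2\eta B$ and $t_2<2B+\frac12+2\eta B$. By (2) and (5), $t_1$ and $w\hat t_1$ are less than $2n$, while $t_2$ and $w\hat t_2$ are less than $2N$.

Write $e^{-s_1}$ and $e^{-s_2}$ for the two tails of $|W|$, so that $P(x)=\frac12(e^{-s_1}-e^{-s_2})$. Since $Q(x)=\frac12(e^{-wt_1}-e^{-wt_2})$,

$$\ln\frac{P(x)}{Q(x)}-c=(wt_1-s_1-\eta)+\psi(s_2-s_1)-\psi(w\ell^*).\tag{6}$$

Let $\gamma\le2\eta n$ be the length of the gap cut at $t_1$. The two rays are translates because $I$ is half-open, so the lemmas give

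$$|wt_1-s_1-\eta|\le\eta(1+n)+w\gamma/2,$$

$$|s_2-s_1-w\ell^*|\le\eta(2+n+N)+w(g-\gamma/2).$$

All the arguments of $\psi$ above exceed $0.957w$. Indeed, $g\le2^{-5}$ and $t_2<2^{47}$, so each of $\ell$, $\ell^*$ and $\hat t_2-\hat t_1$ is at least $\ell-2^{-6}\ge\frac{251}{256}$. Lemma 1(a) then gives $s_2-s_1\ge\frac{251}{256}w-\frac{6}{256}-2\eta>0.957w$. In this range,

$$0<\psi'\le\kappa\triangleq1/(e^{0.957w}-1)<1.$$

Apply the mean value theorem to (6). As $\kappa<1$, the resulting bound is largest when $\gamma=2\eta n$:

$$\frac1\eta\Big|\ln\frac{P(x)}{Q(x)}-c\Big|\le1+n+wn+\kappa\big(2+n+N+w(2N-n)\big).$$

For $x$ in the closure of $I$, we instead combine (4) with $|c|\le\eta+\kappa wg/2=\eta(1+w\kappa N)$.

It remains to check that these bounds are at most $8b$. The table uses $\kappa<0.624$ at $w=1$ and $\kappa<0.174$ at $w=2$.

| Case | Bound | At $w=1$ | At $w=2$ |
|---|---|---|---|
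| $x$ outside, $N=n$ | $1+2\kappa+N(1+w+2\kappa+w\kappa)$ | $2.248+3.872N$ | $1.348+3.696N$ |
| $x$ outside, $N=2n$ | $1+2\kappa+N(1+w)(1+3\kappa)/2$ | $2.248+2.872N$ | $1.348+2.283N$ |
| $x$ inside | $6.6+w\kappa N$ | $6.6+0.624N$ | $6.6+0.348N$ |

The functions $1/(e^y-1)$ and $y/(e^y-1)$ are convex for $y>0$. So for fixed $N$ each bound is convex in $w$, and a linear upper estimate needs checking only at $w=1$ and $w=2$.

The first row is at most $0.9992(4N+2w)$, and in that row $4N+2w\le8\beta$ by (5). If $N=2$, the other two rows are less than 8. If $N\ge4$, they are at most $0.99(4N-2w)$, and $4N-2w\le8\beta$ by (5). Since $b>1$ and $0.9992\beta<b$, every row is less than $8b$. This proves (3). □

## 5 Related Work

The mechanism and Theorem 1 are due to Mironov [Mir12]. So are the plan of comparing each output with an ideal Laplacian mechanism and the use of monotonicity to pull an output back to an interval of random inputs. Rounding after adding noise had been used by Dodis et al. [DLAMV12] to cope with imperfect randomness. The facts about gaps and midpoints in Section 3 are standard [MBdD$^+$10].

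The cases omitted in [Mir12] matter for the constant. The error bounds there, $3.1\eta B/\lambda$ and $2\eta B/\lambda$, are derived for positive thresholds. For a threshold near $-B$ and an input near $B$, the same calculation gives about $5\eta B/\lambda$ in each direction. When $\lambda$ is close to $\Lambda$, this leads to the coefficient $10\coth\frac12\approx21.6$ in place of 16. Treating the addition as post-processing lowers it to $8\coth\frac12\approx17.3$. Lemma 2 and the table are there to close the remaining difference and to pay for the discreteness of $U^*$.

Gazeau, Miller and Palamidessi [GMP13] treat general noise distributions and number systems by enlarging and shrinking each rounding cell by a uniform error bound. Their theorem has a different form and does not state the constant of Theorem 1. Susag and Hsu [SH26] verify half-precision implementations of the snapping mechanism by computer. Canonne, Kamath and Steinke [CKS20] avoid floating-point arithmetic altogether by sampling discrete noise exactly.

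## 6 Conclusions

With exact rounding and unbounded exponents, the privacy of the snapping mechanism rests on one tail estimate for the computed noise and one divisibility property of doubles. Everything after the exact sum, including the rounding inside $\oplus$, only determines which interval belongs to which output. That choice is the same for all databases.
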